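\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerassumption{#1}\innerassumption}{\endinnerassumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Comparing GCM and LOCO in Non-linear Models through\\ Sharp Relative Efficiency Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

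\begin{quotation}
\noindent{\it Abstract:}
The Generalized Covariance Measure (GCM) and Leave-One-Covariate-Out (LOCO) estimation are two standard tools for model-agnostic feature selection. Zheng and Raskutti showed that GCM is the more efficient of the two in linear models. Their non-linear results require either an additive model with a moment condition equivalent to the conclusion, or a linear approximation of a single index model. We compare the methods for arbitrary regression functions, including those with interactions, and without approximation. We find the exact worst-case relative efficiency for a given residual correlation, noise-to-signal ratio $\nu$ and feature kurtosis. We then identify non-linear models in which GCM is more efficient at every noise level. In particular, take Gaussian features with any covariance, and a bias-free ReLU or softplus network with one hidden layer of any width and non-negative output weights. For every relevant feature in which the network is monotone, the efficiency of GCM relative to LOCO is at least $(5+4\nu)/(5+2\nu)>1$. This bound is best possible, and it can fail if a bias, a negative output weight or non-monotonicity is allowed. We also obtain sharp thresholds for additive and single index models.
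\end{quotation}

\section{Introduction}

Feature selection is often carried out with a flexible learner whose parameters have no direct interpretation. The relevance of a feature is then judged from the learner's predictions. LOCO~\cite{lei,wil23} refits the learner without the feature and records the loss in accuracy. GCM~\cite{sp} regresses both the feature and the response on the remaining features and records the covariance of the two residuals. Since both are available for any learner, one would like to know which needs fewer observations.

Zheng and Raskutti~\cite{zr} made this question precise through an asymptotic relative efficiency $e$, where $e>1$ favors GCM. Consider the model
\begin{equation}\label{model}
Y=f(X)+\epsilon,\qquad X\in\mathbb R^p,\qquad E(\epsilon\mid X)=0,\qquad E(\epsilon^2\mid X)=\sigma^2>0.
\end{equation}
They prove that $e>1$ when $f$ is linear \cite[Theorem 3]{zr}. For additive $f$ they prove $e>1$ under their Assumption (A), which is the inequality $e>1$ written in terms of moments \cite[Theorem 4]{zr}. For single index models they state an approximate bound $e>1-\epsilon'$, based on linearizing the link \cite[Theorem 5]{zr}. Models with general interactions are treated only by simulation.

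This leaves two questions open. How small can $e$ be when $f$ is unrestricted? Which structural properties of a non-linear $f$ guarantee $e>1$? We answer the first exactly, and the second for several classes of models, with constants that cannot be improved.

Section~\ref{sec:setup} defines the comparison. Section~\ref{sec:main} treats general regression functions, additive models, single index models and neural networks in turn. Section~\ref{sec:lazy} transfers the bounds to Lazy-VI, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\subsection{Related work}

The closest work is \cite{zr}, whose criterion we use unchanged. We know of no later result that bounds this criterion over a non-linear model class. Other comparisons involving LOCO concern permutation-based importance \cite{paillard,reyero,bladen}. Minimizing a relative efficiency over a class of distributions goes back to Hodges and Lehmann~\cite{hl}.

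The LOCO parameter is an unnormalized total Sobol' index, and bounds on it in terms of derivatives are well known \cite{chernoff,cacoullos,lamboni}. Corollary~\ref{cor} combines these bounds, and the classical argument for Kantorovich's inequality, with our Theorem~\ref{thm:general}. The network analysis uses Price's Gaussian interpolation formula~\cite{price} and the familiar splitting of ReLU into a linear part and an even part.

\paragraph{Conditional independence tests}
GCM has no power when the residual covariance vanishes. The weighted GCM~\cite{wgcm} and the projected covariance measure~\cite{pcm} address this by changing the statistic. Lundborg et al.~\cite{pcm} also show that a sample-split LOCO test misses the optimal detection rate even in linear models. Tang, Ma and Li~\cite{tang} study the semiparametric efficiency of residual correlation under Gaussian additive noise. Our subject is the unmodified GCM and LOCO statistics at a fixed alternative.

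\subsection{Our contributions}

\begin{itemize}
\item For every regression function and every feature distribution, we bound $e$ from below in terms of three scalars. The bound is attained, so it determines exactly when these scalars guarantee $e>1$ (Theorem~\ref{thm:general}). The same theorem contains the linear result of \cite{zr} as a special case.
\item For additive components that are odd and grow at least linearly, we reduce Assumption (A) to the condition that one correlation exceeds $1/2$. For saturating components we show that LOCO wins at low noise (Theorem~\ref{thm:add}).
\item For weak features in a single index model, we show that the winner is decided by whether the squared coefficient of variation of the link's derivative is below $3$ (Theorem~\ref{thm:sim}). A condition of this kind is also needed in Theorem 5 of \cite{zr} (Example~\ref{ex:sim}).
\item For a class of one-hidden-layer networks of arbitrary width, we prove the sharp bound $e\ge(5+4\nu)/(5+2\nu)$. It holds for all noise levels, all magnitudes of the weights and all Gaussian covariance matrices (Theorem~\ref{thm:net}).
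\end{itemize}

\section{Feature selection method comparison}\label{sec:setup}

Fix a feature $j$, let $X_{-j}$ collect the others, and put
\[
\tilde X_j=X_j-E(X_j\mid X_{-j}),\qquad \tilde f_j=f(X)-E(f(X)\mid X_{-j}).
\]
We assume throughout that $\tilde X_j$ and $\tilde f_j$ have finite, non-zero fourth moments.

\subsection{Asymptotic relative efficiency}

Suppose $\sqrt n(T-\mu)\to N(0,v)$ in distribution. The relative variability of $T$ is then $\sqrt{v/n}/|\mu|$. Two statistics are compared through the sample sizes at which their relative variabilities agree.

\begin{definition}[\cite{zr}]
If $T_1,T_2$ have limiting means $\mu_1,\mu_2$ and asymptotic variances $v_1,v_2$, the \emph{asymptotic relative efficiency} (ARE) of $T_1$ to $T_2$ is $e_{T_1,T_2}=\mu_1^2v_2/(\mu_2^2v_1)$.
\end{definition}

As in the calculations of \cite{zr}, the means and variances are those of the limiting normal distributions.

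\subsection{GCM and LOCO}

If the conditional means are known, the GCM statistic is an average of $n$ independent copies of $\tilde X_j(\tilde f_j+\epsilon)$, and the LOCO statistic is an average of copies of $(\tilde f_j+\epsilon)^2-\epsilon^2$. Estimating the conditional means accurately enough leaves the limiting distributions unchanged \cite{sp,wil21,wil23}. We write $e$ for the ARE of GCM to LOCO computed from these limits.

Let $\tau^2=E\tilde X_j^2$ and define
\[
\xi=\frac{\tilde X_j}{\tau},\qquad F=\frac{\tilde f_j}{(E\tilde f_j^2)^{1/2}},\qquad
\rho=|E(\xi F)|,\qquad k=E\xi^4,\qquad \nu=\frac{\sigma^2}{E\tilde f_j^2}.
\]
Thus $\rho$ is the residual correlation, $k$ is the kurtosis of the feature residual, and $\nu$ is the noise-to-signal ratio of feature $j$. With $\Delta=E(\xi^2F^2)-\rho^2EF^4$, Appendix~\ref{app:moments} gives
\begin{equation}\label{are}
e=\rho^2\,\frac{EF^4-1+4\nu}{E(\xi^2F^2)-\rho^2+\nu}
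=1+\frac{(4\rho^2-1)\nu-\Delta}{E(\xi^2F^2)-\rho^2+\nu}.
\end{equation}
The denominator is at least $\nu$. Assumption (A) of \cite{zr} reads $(4\rho^2-1)\nu>\Delta$.

Since $e\to4\rho^2$ as $\nu\to\infty$, LOCO wins at high noise whenever $\rho<1/2$. When $\rho>1/2$, GCM wins at every noise level if and only if $\Delta\le0$. In a linear model $\Delta=0$, so there is no margin to absorb an approximation error.

\section{Main results: ARE comparison}\label{sec:main}

\subsection{General Regression Model}

We first place no restriction on $f$. Let $\mathcal V$ be the set of non-negative square-integrable random variables that are functions of $|\xi|$. Define
\begin{equation}\label{estar}
\mathcal V_\rho=\{V\in\mathcal V: EV=1,\ E(|\xi|\sqrt V)\ge\rho\},\qquad
e_*=\min_{V\in\mathcal V_\rho}\ \rho^2\,\frac{EV^2-1+4\nu}{E(\xi^2V)-\rho^2+\nu}.
\end{equation}
The number $e_*$ depends only on $\rho$, $\nu$ and the law of $\xi$. For $\rho>1/2$ let
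\[
\nu_k(\rho)=\frac{1}{4\rho^2-1}\Big(1-\rho^2+\frac{k-1}{4\rho^2}\Big).
\]

\begin{theorem}\label{thm:general}
Consider any model \eqref{model} with $\rho>0$.
\begin{enumerate}
\item[(i)] We have $e\ge e_*$. If the law of $\xi$ is symmetric and atomless, some additive model with the same law of $\xi$ and the same $\rho,\nu$ has $e=e_*$.

For $\rho<1$, the minimum in \eqref{estar} is attained at $V=y(|\xi|)^2$, where $y(x)$ is the largest real root of
\[
4y^3-2(e_*x^2/\rho^2+\alpha_0)y-\alpha_1x=0
\]
for some constants $\alpha_0\in\mathbb R$ and $\alpha_1\ge0$.
\item[(ii)] We have
\begin{equation}\label{closed}
e\ \ge\ \frac{8\rho^2\nu}{1-\rho^2+\nu+\sqrt{(1-\rho^2+\nu)^2+4(k-1)\nu}}.
\end{equation}
For every $\rho\in(0,1)$, $\nu>0$ and $k>1$, some additive model with these parameters attains equality. The right side exceeds $1$ if and only if $\rho>1/2$ and $\nu>\nu_k(\rho)$.
\item[(iii)] If $E\xi^6<\infty$ and $\omega=\sqrt{1-\rho^2}/\rho$, then $e>1$ whenever
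\[
(4\rho^2-1)\nu>2\omega\sqrt{E\xi^6-k^2}+2k\omega^2.
\]
\end{enumerate}
\end{theorem}

At $\rho=1$ the set $\mathcal V_\rho$ contains only $\xi^2$. Part (i) then gives $e\ge(k-1+4\nu)/(k-1+\nu)>1$, which is Theorem 3 of \cite{zr}. Part (iii) shows that, for a fixed feature distribution, the amount of noise needed for $e>1$ tends to zero as $\rho\to1$, uniformly in $f$.

\begin{example}\label{ex:gauss}
Let $X$ be Gaussian, so that $k=3$. If $\rho^2\ge1/2$, then $e>1$ whenever $\nu>3/2$. Equivalently, GCM wins whenever feature $j$ explains less than $40\%$ of the variance left by the other features, whatever the interactions. For $\rho^2\ge4/5$ it suffices that $\nu>3/8$. For all $\rho^2\in[1/2,4/5]$, the threshold $\nu_3(\rho)$ is exact even among Gaussian designs (Appendix~\ref{app:general}).
\end{example}

The parameters in Theorem~\ref{thm:general} can be controlled through the slope of $f$ in $x_j$. The next result applies, for instance, to networks of any depth with biases.

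\begin{corollary}\label{cor}
Suppose one of the following holds.
\begin{enumerate}
\item[(a)] All difference quotients of $f$ in $x_j$ lie in $[m,L]\subset(0,\infty)$, with $L/m<7+4\sqrt3$. Put $\rho_0^2=4mL/(m+L)^2$ and $B=L^2$.
\item[(b)] $\xi$ is standard normal and independent of $X_{-j}$, $f$ is Lipschitz in $x_j$, and $D=\partial_jf(X)$ satisfies $\Var(D)<3(ED)^2$. Put $\rho_0^2=(ED)^2/ED^2$ and $B=ED^2$.
\end{enumerate}
Then $e>1$ whenever $\sigma^2>B\tau^2\nu_k(\rho_0)$. If $7+4\sqrt3$ or $3$ is replaced by a larger constant, the corresponding class contains a model with $e<1$ for all large $\sigma^2$.
\end{corollary}

\subsection{Non-linear Additive Model}

Let $f(X)=\sum_l f_l(X_l)$. If $X_j$ is symmetric and independent of $X_{-j}$, and $f_j$ is odd, then $\tilde f_j=s(|\xi|)\xi$ for some function $s$. We distinguish two shapes. The first also allows a multiplicative interaction with the other features.

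\begin{assumption}{(S1)}
$\tilde f_j=A\,s(|\xi|)\,\xi$, where $s$ is non-negative and non-decreasing, and $A\ge0$ is independent of $\xi$.
\end{assumption}

\begin{assumption}{(S2)}
$\tilde f_j=s(|\xi|)\,\xi$, where $s$ is positive and non-increasing, and $xs(x)$ is non-decreasing.
\end{assumption}

Odd increasing components that are convex on $[0,\infty)$ give (S1). Saturating components such as $\tanh$ give (S2).

\begin{theorem}\label{thm:add}
Under (S1), $\Delta\le0$. Hence $e>1$ for every $\sigma^2>0$ if $\rho>1/2$, while $e<1$ for all large $\sigma^2$ if $\rho<1/2$.

Under (S2), $\Delta\ge1-\rho^2$. Hence $e<1$ whenever $(4\rho^2-1)\nu<1-\rho^2$.
\end{theorem}

\begin{example}
Let $X\sim N(0,I_p)$ and $f_j(x)=x^r$ with $r$ odd. Then $\rho^2=(r!!)^2/(2r-1)!!$, which decreases in $r$ and equals $1$, $3/5$ and $5/21$ for $r=1,3,5$. Since $5/21<1/4$, GCM wins at every noise level exactly when $r\in\{1,3\}$. For $r\ge5$, the conclusion of \cite[Example 3.2]{zr} therefore requires an upper bound on $\sigma^2$.
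\end{example}

\subsection{Single Index Model}

Now let $f(X)=\eta(\beta^TX)$. Corollary~\ref{cor} gives guarantees at any fixed $\beta$. For weak features, which are the hardest to select, the comparison can be settled for all noise levels at once.

\begin{assumption}{(I)}
The link $\eta$ is non-decreasing and Lipschitz. The residual $\xi$ is independent of $X_{-j}$, and $k>1$. The variable $W=\beta_{-j}^TX_{-j}$ has a density, and $D=\eta'(W)$ is not almost surely zero.
\end{assumption}

\begin{theorem}\label{thm:sim}
Under (I), put
\[
\rho_0^2=\frac{(ED)^2}{ED^2},\qquad e_0=\frac{k\,ED^4/(ED^2)^2-1}{k/\rho_0^2-1}.
\]
Then $e_0\ge1$, with equality only if $D$ almost surely takes a single non-zero value apart from $0$. As $\beta_j\to0$ with $\beta_{-j}$ fixed,
\[
e\to4\rho_0^2\quad\text{for each }\sigma^2>0,\qquad\text{and}\qquad \inf_{\sigma^2>0}e\to\min\{4\rho_0^2,\,e_0\}.
\]
In particular, for each $\sigma^2$ and all small $\beta_j\neq0$, we have $e>1$ if $\Var(D)<3(ED)^2$ and $e<1$ if $\Var(D)>3(ED)^2$. In the first case, if $e_0>1$, one neighborhood of $\beta_j=0$ serves for every $\sigma^2$.
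\end{theorem}

For the sigmoid link, $D$ has no atoms and so $e_0>1$.

\begin{example}\label{ex:sim}
The derivation of \cite[Theorem 5]{zr} takes $\eta'$ outside expectations, although it depends on $X_{-j}$. Its variability can reverse the comparison. Let $\eta(t)=-e^{-t}$, $\beta=(1,1)^T$ and $j=1$. Let $X_1$ and $X_2$ be independent and uniform on $[-1,1]$ and $[M,M+16]$ respectively. The link is monotone with exponentially decaying derivatives, $X$ is bounded, the index has a bounded density, and $E(\beta^TX\mid X_2)\ge M$. Assumptions (B1)--(B4) of \cite{zr} thus hold with an arbitrarily large lower bound in (B4).

Here $\tilde f_1$ is $e^{-X_2}$ times a function of $X_1$. So $\rho$ does not depend on $M$, and
\[
\rho^2\le\frac{(Ee^{-X_2})^2}{Ee^{-2X_2}}=\frac{\tanh 8}{8}<\frac18.
\]
For any fixed $\sigma^2$ we have $\nu\to\infty$ as $M\to\infty$. The ARE is therefore below $1/2$ for all large $M$.
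\end{example}

\subsection{Neural Network Model}

Single index models are used in \cite{zr} as a proxy for shallow networks. We now treat networks directly, with no smallness condition. Let
\begin{equation}\label{net}
f(X)=g(X_{-j})+\sum_{l=1}^K\eta_l(\beta_l^TX),
\end{equation}
where the width $K$, the vectors $\beta_l\in\mathbb R^p$ and the integrable function $g$ are arbitrary. Output weights are absorbed into the $\eta_l$.

\begin{assumption}{(N1)}
$X\sim N(0,\Sigma)$ with $\Sigma$ positive definite.
\end{assumption}
\begin{assumption}{(N2)}
Each $\eta_l$ is convex, and $\eta_l(t)-\eta_l(-t)$ is linear in $t$.
\end{assumption}
\begin{assumption}{(N3)}
$f$ is monotone in $x_j$.
\end{assumption}

Assumption (N2) holds for linear functions and for non-negative multiples of ReLU, leaky ReLU and softplus. Different units may have different activations. No monotonicity is required in the other features.

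\begin{theorem}\label{thm:net}
Under (N1)--(N3), for every $\sigma^2>0$,
\begin{equation}\label{netbound}
e\ \ge\ \frac{5+4\nu}{5+2\nu}\ >\ 1.
\end{equation}
For each $\nu>0$, this bound is the infimum of $e$ over all such models with noise-to-signal ratio $\nu$.
\end{theorem}

\begin{example}
Let $X\sim N(0,\Sigma)$ and $Y=\eta(\beta^TX)+\epsilon$, where $\eta(t)=t_+$ or $\eta(t)=\log(1+\exp t)$. Then GCM is strictly more efficient than LOCO for every feature with $\beta_j\ne0$, for all $\beta$, $\Sigma$ and $\sigma^2$.
\end{example}

\begin{remark}\label{rem:need}
Neither (N3) nor either half of (N2) can be dropped. Let $X\sim N(0,I_2)$ and $j=1$. Appendix~\ref{app:counter} shows that $e<1$ for all small $\sigma^2$ in each of the following ReLU networks.
\begin{itemize}
\item[(a)] \emph{No monotonicity:} $f=T+\lambda|T|$ with $T=tX_1+X_2$, for any $\lambda>1$ and small $t>0$. For $0\le\lambda\le1$ this model is covered by Theorem~\ref{thm:net}.
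\item[(b)] \emph{A bias:} $f=(X_1+w)_+$ for large $w$.
\item[(c)] \emph{Negative output weights:} $f=(X_1+tX_2)_++(X_1-tX_2)_+-|X_1|$ for small $t>0$.
\end{itemize}
\end{remark}

\begin{remark}
The proof writes $\tilde f_j$ as a multiple of $\xi\pm h$, where $h$ is a sum of conditionally centered even ridge functions. Two Gaussian inequalities then control $\Delta$. The first, $E(\xi^2h^2)\ge\frac74Eh^2$, comes from convexity and handles networks that are close to linear. The second, $E(\xi^2h^2)\ge4Eh^2-1$, handles the rest. We prove it for pairs of units, which is why the width does not appear in \eqref{netbound}.
\end{remark}

\section{Extension to comparison with Lazy-VI}\label{sec:lazy}

Our lower bounds use LOCO only through its target $E\tilde f_j^2$ and its asymptotic variance. They therefore hold against any asymptotically normal estimator of that target whose variance is at least as large. Under the conditions of \cite[Theorem 4.4]{gao}, the Lazy-VI estimator has the same normal limit as LOCO. Whenever those conditions hold, every statement of Section~\ref{sec:main} remains true with Lazy-VI in place of LOCO.

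\section{Conclusion}\label{sec:concl}

The advantage of GCM over LOCO extends well beyond linear models. For arbitrary regression functions it holds once $\rho>1/2$ and the noise exceeds an explicit, sharp threshold. For the networks of Theorem~\ref{thm:net} it holds at every noise level. Saturating components and highly variable slopes can reverse it. Like the results of \cite{zr}, ours concern relative variability at a fixed alternative under homoscedastic noise. They do not address calibration under the null or the effect of slowly converging learners. Determining the exact worst case for networks with biases remains open.

\appendix

\section{Mean and variance for test statistics}\label{app:moments}

The calculation in \cite{zr} does not depend on additivity. Because $E(\epsilon\mid X)=0$, the two terms in each of $\tilde X_j\tilde f_j+\tilde X_j\epsilon$ and $\tilde f_j^2+2\tilde f_j\epsilon$ are uncorrelated. Hence
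\begin{align*}
\mu_{\rm gcm}&=E(\tilde X_j\tilde f_j),& v_{\rm gcm}&=\Var(\tilde X_j\tilde f_j)+\sigma^2\tau^2=\tau^2E\tilde f_j^2\,\{E(\xi^2F^2)-\rho^2+\nu\},\\
\mu_{\rm loco}&=E\tilde f_j^2,& v_{\rm loco}&=\Var(\tilde f_j^2)+4\sigma^2E\tilde f_j^2=(E\tilde f_j^2)^2\{EF^4-1+4\nu\}.
\end{align*}
Since $\mu_{\rm gcm}^2=\rho^2\tau^2E\tilde f_j^2$, formula \eqref{are} follows.

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Replacing $Y$ by $-Y$ if necessary, assume $E(\xi F)=\rho$.

\paragraph{Part (i).}
The set $\mathcal V_\rho$ is convex and contains $\xi^2$. It is closed in $L^2$, because
\[
\big|E\{|\xi|(\sqrt V-\sqrt{V'})\}\big|\le(E|V-V'|)^{1/2}.
\]
It is therefore weakly closed. On $\mathcal V_\rho$ the denominator in \eqref{estar} is weakly continuous and lies between $\nu$ and $\nu+\sqrt{kEV^2}$. The ratio is thus weakly lower semicontinuous and tends to infinity with $EV^2$. So a minimizer $V_*$ exists.

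Given the model, let $V=E(F^2\mid|\xi|)$. Then $EV=1$ and $E(\xi^2V)=E(\xi^2F^2)$. Jensen's inequality gives $EV^2\le EF^4$ and $E(|\xi|\sqrt V)\ge E|\xi F|\ge\rho$. By \eqref{are}, $e\ge e_*$.

Suppose $\xi$ is symmetric and atomless. For $u\ge0$ put
\[
F_u=\sgn(\xi)\sqrt{V_*}\,\big(\mathbf 1\{|\xi|>u\}-\mathbf 1\{|\xi|\le u\}\big).
\]
This is an odd function of $\xi$, so $EF_u=0$, and $F_u^2=V_*$ almost surely. The map $u\mapsto E(\xi F_u)$ is continuous, is at least $\rho$ at $0$, and has a negative limit at infinity. It thus equals $\rho$ for some $u$. Take $X_j=\xi$ independent of $X_{-j}$, $f(X)=F_u$ and $\sigma^2=\nu$. This model has $e=e_*$.

It remains to describe $V_*$ when $\rho<1$. With $\lambda=e_*/\rho^2$, the variable $V_*$ minimizes $E(V^2-\lambda\xi^2V)$ over $\mathcal V_\rho$. Define
\[
\Psi(s,u)=\inf\{E(V^2-\lambda\xi^2V):V\in\mathcal V,\ EV=s,\ E(|\xi|\sqrt V)\ge u\}.
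\]
This function is convex, non-decreasing in $u$, and bounded below by $-\lambda^2k/4$. It is finite near $(1,\rho)$, as $V=s\xi^2$ shows. So it has a subgradient $(\alpha_0,\alpha_1)$ there, with $\alpha_1\ge0$. For all $V\in\mathcal V$,
\[
\mathcal L(V):=E\{V^2-(\lambda\xi^2+\alpha_0)V-\alpha_1|\xi|\sqrt V\}\ \ge\ \Psi(1,\rho)-\alpha_0-\alpha_1\rho\ \ge\ \mathcal L(V_*).
\]
The integrand is strictly convex in $V\ge0$, and its pointwise minimizer is $y(|\xi|)^2$ with $y$ as in the theorem. As $y(x)=O(1+x)$, this variable belongs to $\mathcal V$. It must therefore equal $V_*$.

\paragraph{Part (ii).}
Put $q=1-\rho^2+\nu$ and let $t$ be the positive root of
\begin{equation}\label{tq}
(k-1)t^2+2qt=4\nu .
\end{equation}
Then $t\le2$, and the right side of \eqref{closed} equals $2t\rho^2$. For any $V\in\mathcal V_\rho$, expanding the square and using \eqref{tq} gives
\[
EV^2-1+4\nu-2t\{E(\xi^2V)-\rho^2+\nu\}=E\{V-1-t(\xi^2-1)\}^2\ge0 .
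\]
Hence $e_*\ge2t\rho^2$, with equality if and only if $V_t=1+t(\xi^2-1)$ belongs to $\mathcal V_\rho$.

For $\rho<1$ and $k>1$, set $\delta=(1-\rho)/2$. Let $\xi$ be symmetric with $\xi^2=1-\delta+\Gamma$, where $\Gamma$ has a gamma distribution with mean $\delta$ and variance $k-1$. Then $\xi$ is atomless, $E\xi^2=1$ and $E\xi^4=k$. Both $\xi^2$ and $V_t$ are at least $1-2\delta=\rho$, so $V_t\in\mathcal V_\rho$. Part (i) now gives equality in \eqref{closed}.

The left side of \eqref{tq} increases in $t>0$. So $2t\rho^2>1$ if and only if $(k-1)/(4\rho^4)+q/\rho^2<4\nu$, that is,
\[
(4\rho^2-1)\nu>1-\rho^2+\frac{k-1}{4\rho^2}.
\]
This is the stated condition.

For Example~\ref{ex:gauss}, let $\xi\sim N(0,1)$, $\rho^2\in[1/2,4/5]$ and $\nu=\nu_3(\rho)$. Then $t=1/(2\rho^2)\in[5/8,1]$, so $V_t\ge0$. Concavity gives $\sqrt{V_t}\ge1-t+t|\xi|$, whence
\[
E(|\xi|\sqrt{V_t})\ge t+(1-t)\sqrt{2/\pi}>0.92>\rho .
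\]
Some Gaussian model therefore has $e=1$ at this $\nu$. By \eqref{are}, it has $e<1$ at every smaller $\nu$.

\paragraph{Part (iii).}
For real $x,y$,
\[
2x^3(x-y)-(x^2y^2-y^4)=(x-y)^2\{x^2+(x+y)^2\}\ge0.
\]
Taking $x=\xi$ and $y=\rho F$ gives $\rho^2\Delta\le2\{k-\rho E(\xi^3F)\}$. By Cauchy--Schwarz,
\[
E(\xi^3F)=k\rho+E\{(\xi^3-k\xi)(F-\rho\xi)\}\ge k\rho-\sqrt{(E\xi^6-k^2)(1-\rho^2)}.
\]
Thus $\Delta\le2k\omega^2+2\omega\sqrt{E\xi^6-k^2}$, and \eqref{are} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

In both cases $\rho_0>1/2$, and $\nu_k$ is decreasing. By Theorem~\ref{thm:general}(ii), it suffices to show that $\rho\ge\rho_0$ and $E\tilde f_j^2\le B\tau^2$.

In case (a), resample $X_j$ independently from its conditional law given $X_{-j}$. Let $\delta_x$ and $\delta_f$ be the resulting changes in $X_j$ and $f$. The second moments of $(\delta_x,\delta_f)$ are twice those of $(\tilde X_j,\tilde f_j)$. From $|\delta_f|\le L|\delta_x|$ we get $E\tilde f_j^2\le L^2\tau^2$. From $(\delta_f-m\delta_x)(L\delta_x-\delta_f)\ge0$ we get
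\[
(m+L)E(\tilde X_j\tilde f_j)\ge E\tilde f_j^2+mL\tau^2\ge2(mL\tau^2E\tilde f_j^2)^{1/2},
\]
so $\rho\ge\rho_0$.

In case (b), condition on $X_{-j}$. Gaussian integration by parts gives $E(\xi\tilde f_j)=\tau ED$. Chernoff's inequality $\Var u(\xi)\le Eu'(\xi)^2$ \cite{chernoff} gives $E\tilde f_j^2\le\tau^2ED^2$. Both claims follow.

For sharpness take $X\sim N(0,I_2)$, $j=1$ and $f=DX_1$, where $D$ is a function of $X_2$. Then $\rho^2=(ED)^2/ED^2$. Let $D=L$ with probability $m/(m+L)$ and $D=m$ otherwise, so that $\rho^2=4mL/(m+L)^2$. As $L/m$ ranges over $(7+4\sqrt3,\infty)$, the ratio $\Var(D)/(ED)^2$ ranges over $(3,\infty)$, and $4\rho^2<1$. \qed

\subsection{Proof of Theorem~\ref{thm:add}}

For a non-negative random variable $Z$, H\"older's inequality applied to $Z^2=Z^{2/3}Z^{4/3}$ gives
\begin{equation}\label{holder}
(EZ^2)^3\le(EZ)^2EZ^4.
\end{equation}
Equality requires that $Z$ almost surely take at most one non-zero value.

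Assume (S1). Write $s=s(|\xi|)$ and let $E'$ denote expectation under the probability measure $\xi^2\,dP$. By independence,
\[
\frac{\rho^2EF^4}{E(\xi^2F^2)}=\frac{(EA)^2EA^4}{(EA^2)^3}\cdot\frac{E'(\xi^2s^4)}{E'(\xi^2s^2)}\cdot\frac{(E's)^2}{(E's^2)^2}.
\]
Both $\xi^2$ and $s^2$ are non-decreasing in $|\xi|$. Chebyshev's association inequality, under the measure proportional to $s^2\xi^2\,dP$, shows that the middle factor is at least $E's^4/E's^2$. Applying \eqref{holder} to $A$ under $E$ and to $s$ under $E'$ shows that the product is at least $1$. So $\Delta\le0$.

Assume (S2), and let $E''$ denote expectation under $F^2\,dP$. On $\{\xi\ne0\}$, both $\xi^2/F^2$ and $F^2$ are non-decreasing in $|\xi|$. The same association inequality gives
\[
E(\xi^2F^2)=E''\{(\xi^2/F^2)F^2\}\ge E''(\xi^2/F^2)\,E''F^2=EF^4 .
\]
Hence $\Delta\ge(1-\rho^2)EF^4\ge1-\rho^2$. The claims about $e$ follow from \eqref{are}. \qed

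\subsection{Proof of Theorem~\ref{thm:sim}}

The statement about $e_0$ is \eqref{holder} with $Z=D$. Let $\mu=E(X_j\mid X_{-j})$. Since $W$ has a density, $\eta$ is almost surely differentiable at $W$. Hence, as $\beta_j\to0$,
\[
\frac{\eta(W+\beta_j\mu+\beta_j\tau\xi)-\eta(W+\beta_j\mu)}{\beta_j}\longrightarrow\tau D\xi\quad\text{almost surely}.
\]
The left side is bounded by a constant times $|\xi|$, so the convergence also holds in $L^4$. Subtracting conditional means given $X_{-j}$ yields
\begin{equation}\label{weak}
\tilde f_j/\beta_j\to\tau D\xi\quad\text{in }L^4 .
\end{equation}
This step does not use monotonicity. By independence of $D$ and $\xi$,
\[
\rho^2\to\rho_0^2,\qquad E(\xi^2F^2)\to k,\qquad EF^4\to k\,ED^4/(ED^2)^2 .
\]
For fixed $\sigma^2$ we have $\nu\to\infty$, so $e\to4\rho_0^2$.

Since $k>1$, we have $E(\xi^2F^2)>\rho^2$ for small $\beta_j$. The first expression in \eqref{are} is then a monotone function of $\nu\in[0,\infty]$. Its infimum is the smaller of its two endpoint values, and these converge to $e_0$ and $4\rho_0^2$. \qed

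\subsection{Two Gaussian inequalities}

In this subsection $\xi\sim N(0,1)$, with density $\varphi$. We use the identity $E\{(\xi^2-1)u(\xi)\}=Eu''(\xi)$.

Convolution with a narrow centered Gaussian preserves convexity, evenness and the $1$-Lipschitz property. It changes a $1$-Lipschitz function by a uniformly small amount, and makes all its derivatives of positive order bounded. After recentering, we may therefore assume this smoothness where needed and pass to the limit.

\begin{lemma}\label{lem:convex}
Let $h$ be convex and $1$-Lipschitz with $Eh(\xi)=0$. Then
\[
Eh(\xi)^2\le1\qquad\text{and}\qquad \tfrac74\,Eh(\xi)^2\le E\{\xi^2h(\xi)^2\}\le3 .
\]
\end{lemma}

\begin{proof}
With $\xi'$ an independent copy of $\xi$, we have $Eh^2=\frac12E\{h(\xi)-h(\xi')\}^2\le1$.

\emph{Upper bound.} Let $h_u(x)=|x-u|-E|\xi-u|$ and $h_{\mp\infty}(x)=\pm x$. The function $(1+h')/2$ is the distribution function of a probability measure $\pi$ on $[-\infty,\infty]$. Then $h=\int h_u\,\pi(du)$, since both sides have the same derivative and mean zero. For finite $u$,
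\[
E\{(\xi^2-1)h_u^2\}=2-4\varphi(u)E|\xi-u|\le2 .
\]
So $E(\xi^2h_u^2)\le3$, and this also holds for $u=\pm\infty$. Jensen's inequality gives $E(\xi^2h^2)\le3$.

\emph{Lower bound.} Expand $h=\sum_{n\ge1}a_nH_n$ in orthonormal Hermite polynomials, for which $H_n'=\sqrt nH_{n-1}$. Put $R=\sum_{n\ge2}\sqrt{(n+1)(n+2)}\,a_na_{n+2}$. Then $E(hh'')=\sqrt6a_1a_3+R$, and
\[
E(\xi^2h^2)=Eh^2+2Eh'^2+2E(hh'')=\sum_{n\ge1}(2n+1)a_n^2+2\sqrt6\,a_1a_3+2R .
\]
Averaging $h(x)\ge h(\xi)+h'(\xi)(x-\xi)$ over $\xi$ gives $h(x)\ge a_1x-\sqrt2a_2$. Multiply by $h''(x)\ge0$ and integrate against $\varphi$. As $Eh''=\sqrt2a_2$ and $E(\xi h'')=\sqrt6a_3$, we obtain $R\ge-2a_2^2$. In particular $2R\ge\frac12R-3a_2^2$.

Bound the cross terms in $2\sqrt6a_1a_3+\frac12R$ by
\begin{gather*}
2\sqrt6|a_1a_3|\le\tfrac54a_1^2+\tfrac{24}5a_3^2,\qquad
\sqrt3|a_2a_4|\le\tfrac14a_2^2+3a_4^2,\qquad
\sqrt5|a_3a_5|\le\tfrac14a_3^2+5a_5^2,\\
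\tfrac12\sqrt{(n+1)(n+2)}\,|a_na_{n+2}|\le\tfrac{n+1}4a_n^2+\tfrac{n+2}4a_{n+2}^2\qquad(n\ge4).
\end{gather*}
The remaining coefficients of $a_1^2,\dots,a_5^2$ are $\frac74,\frac74,\frac{39}{20},\frac{19}4,\frac92$. That of $a_n^2$ is $\frac34(2n+1)$ for $n\ge6$. All are at least $\frac74$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $U=(U_1,U_2)$ be a centered, possibly degenerate, Gaussian vector independent of $\xi$. Let $\phi_1,\phi_2$ be even, convex and $1$-Lipschitz, and put $h_i=\phi_i(\xi+U_i)-E\{\phi_i(\xi+U_i)\mid U\}$. Then
\[
E(\xi^2h_1h_2)\ge4E(h_1h_2)-1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an integral representation.} Put
\[
x_i=\Var(\xi+U_i)^{-1/2}\in(0,1],\qquad S_i=x_i(\xi+U_i),\qquad p_i(t)=\phi_i'(t/x_i).
\]
Each $p_i$ is odd and non-decreasing, with $|p_i|\le1$, so $\int p_i'\le2$. Let $r_0=x_1x_2E(U_1U_2)$ and $r=r_0+x_1x_2$. Then $S_1,S_2$ have correlation $r$. If $\xi$ is replaced by an independent copy in $S_2$, the correlation becomes $r_0$.

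Write $E_s$ for expectation when $(S_1,S_2)$ is standard bivariate normal with correlation $s$. Write $\langle\cdot\rangle$ for the uniform average over $s\in[r_0,r]$. Price's formula~\cite{price} states that $\frac{d}{ds}E_s\{G_1(S_1)G_2(S_2)\}=E_s\{G_1'(S_1)G_2'(S_2)\}$ for smooth $G_i$ with bounded derivatives. It gives
\begin{equation}\label{price}
E\Cov\{G_1(S_1),G_2(S_2)\mid U\}=x_1x_2\big\langle E_s\{G_1'(S_1)G_2'(S_2)\}\big\rangle .
\end{equation}
Define
\begin{gather*}
Q(s)=E_s\{p_1(S_1)p_2(S_2)\},\\
M_1(s)=E_s\{S_1p_1'(S_1)p_2(S_2)\},\qquad M_2(s)=E_s\{S_2p_2'(S_2)p_1(S_1)\}.
\end{gather*}
The function $t\mapsto\phi_i(t/x_i)$ has derivative $p_i/x_i$, so \eqref{price} gives $E(h_1h_2)=\langle Q\rangle$.

Let primes on $h_i$ denote derivatives in $\xi$. Then $h_i'=p_i(S_i)$ and $h_i''=x_ip_i'(S_i)$. Hence $E(h_1'h_2')=Q(r)$. By \eqref{price} and Gaussian integration by parts,
\[
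E(h_1''h_2)=x_1^2\big\langle E_s\{p_1''(S_1)p_2(S_2)\}\big\rangle=x_1^2\langle M_1(s)-sQ'(s)\rangle,
\]
and symmetrically for $E(h_1h_2'')$. Using $E\{(\xi^2-1)h_1h_2\}=E(h_1h_2)''$, we arrive at
\begin{gather*}
E(\xi^2h_1h_2)-4E(h_1h_2)+1=\langle I\rangle,\\
I(s)=1+2Q(r)-3Q(s)-(x_1^2+x_2^2)\,sQ'(s)+x_1^2M_1(s)+x_2^2M_2(s).
\end{gather*}

\emph{Step 2: elementary bounds.} We have $Q(0)=0$ and $Q'(s)=E_s\{p_1'(S_1)p_2'(S_2)\}$. The bivariate density is at most $1/(2\pi\sqrt{1-s^2})$, so
\begin{equation}\label{Qprime}
0\le Q'(s)\le\frac{2}{\pi\sqrt{1-s^2}}\qquad(|s|<1).
\end{equation}
Also $|M_i(s)|\le\int|t|\varphi(t)p_i'(t)\,dt\le2\varphi(1)<\frac12$. For $s\ge0$ the function $t\mapsto E_s\{p_2(S_2)\mid S_1=t\}$ is odd and non-decreasing. Hence $M_1(s)\ge0$, and likewise $M_2(s)\ge0$.

\emph{Step 3: negative correlations.} If $s\in[r_0,r]$ and $s<0$, then $Q(s)\le\min\{0,Q(r)\}$. So $2Q(r)-3Q(s)\ge0$ and $-sQ'(s)\ge0$. It follows that $I(s)\ge1-\frac12(x_1^2+x_2^2)\ge0$. This proves the lemma when $r\le0$.

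\emph{Step 4: non-negative correlations.} Let $r>0$, $r_1=\max(r_0,0)$ and $\ell=r-r_1>0$. It remains to show that $\int_{r_1}^rI\ge0$. Since $\Var(x_iU_i)=1-x_i^2$,
\[
r_0\le\sqrt{(1-x_1^2)(1-x_2^2)}\le1-\tfrac12(x_1^2+x_2^2).
\]
Together with $x_i\le1$, this gives $x_1^2+x_2^2\le2(1-r_1)$. Drop the non-negative terms $M_i$ and write $Q(s)=Q(r_1)+\int_{r_1}^sQ'$. Then
\begin{align}
\int_{r_1}^rI&\ge\int_{r_1}^r\{1+2Q(r)-3Q(s)-2(1-r_1)sQ'(s)\}\,ds\notag\\
&=\ell\{1-Q(r_1)\}-\int_{r_1}^rQ'(s)\{r-s+2r_1(1-s)\}\,ds.\label{last}
\end{align}
Put $u=1-s$ and $u_0=1-r$. For $s\in[r_1,r)$, we have
\[
0\le r-s+2r_1(1-s)=(1+2r_1)u-u_0\le\frac{1+r_1}2(3u-u_0),\qquad Q'(s)\le\frac{2}{\pi\sqrt{(1+r_1)u}} .
\]
The first upper bound has slack $\frac12(1-r_1)(u+u_0)$, and the second follows from \eqref{Qprime}. Moreover
\[
\int_{u_0}^{1-r_1}\frac{3u-u_0}{\sqrt u}\,du=\Big[2\sqrt u\,(u-u_0)\Big]_{u_0}^{1-r_1}=2\ell\sqrt{1-r_1}.
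\]
The last integral in \eqref{last} is therefore at most $\frac2\pi\ell\sqrt{1-r_1^2}$. On the other hand, \eqref{Qprime} gives
\[
1-Q(r_1)\ge\tfrac2\pi\arccos r_1\ge\tfrac2\pi\sqrt{1-r_1^2}.
\]
So \eqref{last} is non-negative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:net}}

\paragraph{Reduction to a linear term and an even term.}
Absorb the units with $\beta_{lj}=0$ into $g$. By (N2), $\eta_l(t)=c_lt+\psi_l(t)$ with $\psi_l$ even and convex. Let $\lambda_l\in[0,\infty]$ be the Lipschitz constant of $\psi_l$, and let $b=\sum_lc_l\beta_{lj}$. As $x_j\to\pm\infty$, the right derivative of $f$ in $x_j$ tends to $b\pm\sum_l\lambda_l|\beta_{lj}|$. So (N3) implies
\[
\sum_l\lambda_l|\beta_{lj}|\le|b| .
\]
In particular every $\lambda_l$ is finite, and $b\neq0$ because $\tilde f_j\ne0$.

By (N1), $\xi$ is standard normal and independent of $X_{-j}$. Moreover $\beta_l^TX=\tau\beta_{lj}(\xi+U_l)$, where $U_l$ is a linear function of $X_{-j}$. For $\lambda_l>0$ define
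\[
\phi_l(t)=\frac{\psi_l(\tau\beta_{lj}t)}{\tau\lambda_l|\beta_{lj}|},\qquad w_l=\frac{\lambda_l|\beta_{lj}|}{|b|},\qquad h_l=\phi_l(\xi+U_l)-E\{\phi_l(\xi+U_l)\mid X_{-j}\}.
\]
Each $\phi_l$ is even, convex and $1$-Lipschitz, and $\sum_lw_l\le1$. With $h=\sum_lw_lh_l$,
\[
\tilde f_j=\tau b\,\{\xi+\sgn(b)h\}.
\]

\paragraph{Moments.}
The map $X\mapsto-X$ preserves the law of $X$, changes the sign of $\xi$ and leaves $h$ unchanged. Hence $E(\xi h)=E(\xi^3h)=E(\xi h^3)=0$. Put
\[
d=Eh^2,\qquad c=E(\xi^2h^2),\qquad a=Eh^4 .
\]
Then
\[
\rho^2=\frac1{1+d},\qquad E(\xi^2F^2)=\frac{3+c}{1+d},\qquad EF^4=\frac{3+6c+a}{(1+d)^2},
\]
and consequently
\begin{equation}\label{delta}
-(1+d)^3\Delta=a+c(5-2d-d^2)-6d-3d^2 .
\end{equation}

Given $X_{-j}$, the function $h$ is convex, $1$-Lipschitz and centered in $\xi$. Lemma~\ref{lem:convex} gives $d\le1$ and $\frac74d\le c\le3$. Summing Lemma~\ref{lem:pair} over all pairs $(l,l')$ with weights $w_lw_{l'}$ gives
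\[
c\ge4d-\Big(\sum_lw_l\Big)^2\ge4d-1 .
\]
Finally, Cauchy--Schwarz gives $(c-d)^2=\Cov(\xi^2,h^2)^2\le2(a-d^2)$.

\paragraph{The sign of $\Delta$.}
Substituting the last bound into \eqref{delta} yields
\[
-(1+d)^3\Delta\ \ge\ G(c,d):=\tfrac12c^2+c(5-3d-d^2)-6d-\tfrac32d^2 .
\]
For $d\in[0,1]$, the function $G$ increases in $c\ge0$. If $d\le4/9$, then
\[
G(c,d)\ge G(\tfrac74d,d)=d\big(\tfrac{11}4-\tfrac{167}{32}d-\tfrac74d^2\big)\ge\tfrac{55}{648}\,d\ge0 .
\]
If $d\ge4/9$, then
\[
G(c,d)\ge G(4d-1,d)=\tfrac12(1-d)(8d^2+17d-9)\ge\tfrac{11}{162}(1-d)\ge0 .
\]
Thus $\Delta\le0$. By \eqref{are}, $d\le1$ and $c\le3$,
\[
e-1\ \ge\ \frac{(3-d)\nu}{2+c+(1+d)\nu}\ \ge\ \frac{2\nu}{5+2\nu},
\]
which is \eqref{netbound}.

\paragraph{Sharpness.}
Take $X\sim N(0,I_2)$, $j=1$ and $f=(tX_1+X_2)_+$. Choose $\sigma^2$ so that $\nu$ has the prescribed value. As $t\downarrow0$, \eqref{weak} holds with $D=\mathbf 1\{X_2>0\}$. Hence $\rho^2\to\frac12$, $E(\xi^2F^2)\to3$ and $EF^4\to6$. By \eqref{are}, $e\to(5+4\nu)/(5+2\nu)$. \qed

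\section{Additional network examples}\label{app:counter}

We verify Remark~\ref{rem:need}. Here $\xi=X_1$, and by \eqref{are} it suffices to show that $\Delta>0$.

\paragraph{(a)} As $t\downarrow0$, \eqref{weak} holds with $D=1+\lambda\sgn X_2$. Therefore
\[
\Delta\to3-\frac{3(1+6\lambda^2+\lambda^4)}{(1+\lambda^2)^3}=\frac{3\lambda^2(\lambda^2-1)(\lambda^2+3)}{(1+\lambda^2)^3}>0 .
\]

\paragraph{(b)} We have $\tilde f_1=\xi+Z$ with $Z=(-\xi-w)_+-E(-\xi-w)_+$. Let $q=P(\xi>w)$. Integration by parts gives $E(\xi Z)=-q$ and $E(\xi^3Z)=-3q-w\varphi(w)$. Given $-\xi>w$, the excess $-\xi-w$ is stochastically smaller than an exponential variable of rate $w$. So $EZ^2$, $E(\xi^2Z^2)$, $E|\xi Z^3|$ and $EZ^4$ are all $O(q)$ as $w\to\infty$. It follows that
\[
E\tilde f_1^4=3-4w\varphi(w)+O(q),\qquad E(\xi^2\tilde f_1^2)=3-2w\varphi(w)+O(q),
\]
while $E\tilde f_1^2$ and $E(\xi\tilde f_1)$ are $1+O(q)$. Hence $\Delta=2w\varphi(w)+O(q)$. This is positive for large $w$, because $w\varphi(w)\ge w^2q$.

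\paragraph{(c)} We have $f=\xi+u$ with $u=(t|X_2|-|\xi|)_+$, so $f$ is non-decreasing in $x_1$. The function $h=u-E(u\mid X_2)$ is even in $X$, so \eqref{delta} applies. As $t\downarrow0$,
\[
Eu^2\sim\tfrac23\varphi(0)\,t^3E|X_2|^3,\qquad E(\xi^2u^2)+Eu^4=O(t^5),\qquad 0\le E(u\mid X_2)\le t^2X_2^2 .
\]
Thus $d$ has exact order $t^3$, while $a$ and $c$ are $O(t^4)$. The right side of \eqref{delta} is negative for small $t$, so $\Delta>0$.

\end{document}
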